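# From Residuals to Routes: The Asymptotically Sharp Graph-Independent Rate of Biased Min-Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Biased min-consensus computes shortest paths in the limit, and its convergence time grows with the network. We determine what it guarantees on all networks at once. Let the initial errors lie in an interval of length $\Delta$, let all edge weights be at least $w$, and let the protocol have unit time constant. As $t\to\infty$, the worst-case residual is asymptotic to $\Delta/\sqrt{2\pi t}$. The worst-case fraction of a route that is wasted on detours is asymptotic to $\min\{1,\Delta/(w\sqrt{2\pi t})\}$. As $\Delta/w\to\infty$, the last possible time of a routing loop is asymptotic to $\Delta^2/(2\pi w^2)$. The matching examples are planar networks in which one weight changes. The quadratic law needs unequal weights: with equal weights and nonnegative initial states, loops end by time $\Delta/w$. We also find the sharp asymptotic residual constant for flows of general nonexpansive maps. It is $\sqrt{6/\pi^3}$, strictly between $1/\sqrt{2\pi}$ and the known bound $1/\sqrt\pi$. The discrete-time version answers a question of Bravo and Cominetti.

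## I. Introduction

Consensus protocols let a network compute a global quantity through local exchanges. Zhang and Li [1] showed that min-consensus, when biased by the edge weights, converges to the distances from a set of destinations. Their analysis rests on the right-hand side of the protocol, which we call the residual. They proved that its extreme values move monotonically to zero, and they recovered shortest paths at equilibrium by following parent nodes. They gave no rate.

Several rates have since been obtained. Mo *et al.* [2] bounded the convergence time of the related adaptive Bellman–Ford algorithm in terms of graph parameters. Mo and Yu [3] proved regional exponential stability in continuous time. In [4], [5], the protocol was modified to converge by a prescribed time. Huang *et al.* [6] gave a stopping time that certifies exact routes and depends on the effective diameter of the graph.

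Bounds that do not involve the graph come from fixed point theory. Baillon and Bruck [7], [8] and Cominetti *et al.* [9] bounded the residual of averaged nonexpansive iterations. The continuous-time form of this bound [11] gives $\Delta/\sqrt{\pi t}$ for biased min-consensus, so the order $t^{-1/2}$ is known. Bounds of this type are also used for relaxed value iteration [12], [13]. Bravo and Cominetti [10] proved that the constant $1/\sqrt\pi$ is optimal as the step size tends to one. They left open whether an asymptotic constant exists for a fixed step size.

These results do not give the true worst case of the protocol. Nor do they say whether routes can be as poor as the residual suggests. We answer both questions asymptotically. The main finding is that the minimum costs nothing to leading order: no network is worse than a path, on which the protocol is linear. This does not follow from nonexpansiveness, because general nonexpansive maps are strictly worse.

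Our proofs build on the two-clock, or fox-and-hare, description in [9], [10]. We also use the ideas of reflection coupling [14] and of comparing control problems through causal couplings [15]. The new step is to reflect blocks of clock ticks with a delay of one block. This is valid for a minimum, but not for a general nonexpansive map.

Section II fixes notation, Section III treats the residual, and Section IV treats routes. Section V gives examples and applications, and Section VI concludes. The contributions are the following.

1) We find the sharp asymptotic residual of biased min-consensus, in continuous time and for each fixed step size below one. It is the same for all finite Bellman operators with a fixed point (Theorem 1).

2) We find the corresponding constants for nonexpansive maps (Theorem 2), which settles the question in [10].

3) We construct networks showing that the resulting guarantees on detours and loops cannot be improved to leading order, over graphs with weights at least $w$ (Theorem 3). In continuous time, any two distinct weights already allow loops at times quadratic in $\Delta$ (Theorem 4).

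## II. Background

### A. Graphs and Routes

Consider a finite connected undirected graph with weights $w_{ij}>0$ and neighbor sets $\mathbb N(i)$. Its nodes are divided into a nonempty set $\mathbb S_1$ of destinations, whose states are zero, and a set $\mathbb S_2$ of followers. The protocol of [1] is

$$
\varepsilon\dot x=Tx-x,\qquad 
(Tx)_i=\begin{cases}x_i,&i\in\mathbb S_1,\\ \min_{j\in\mathbb N(i)}\{x_j+w_{ij}\},&i\in\mathbb S_2.\end{cases}\tag{1}
$$

We take $\varepsilon=1$ except in Section V-B. The vector $x^*$ of distances to $\mathbb S_1$ is a fixed point of $T$.

*Definition 1 (Routes):* Fix a time $t$. A *parent* of a follower is a neighbor attaining the minimum in (1) at that time. A *route* starts at a follower and moves from parent to parent until it reaches a destination, if it ever does. A *loop* is a closed walk of such moves. A route of length $L\le\infty$ from node $i$ has *waste* $1-x_i^*/L$.

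### B. Bellman Operators and Nonexpansive Maps

*Definition 2 (Bellman operator):* A Bellman operator on $\mathbb R^n$ is a map

$$
(Tx)_i=\min_{u\in A(i)}\{c_{iu}+\mu_{iu}\cdot x\},
$$

where the action sets $A(i)$ are finite and nonempty and each $\mu_{iu}$ is a probability vector. We always assume that it has a fixed point $x^*$. The *spread* of the initial state is

$$
\Delta=\max_i\,(x_i(0)-x_i^*)-\min_i\,(x_i(0)-x_i^*).
$$

The map in (1) is a Bellman operator. Every Bellman operator is nonexpansive, that is, 1-Lipschitz, in the maximum norm.

We treat continuous and sampled time together. Fix $\alpha\in[0,1)$, write $e=Tx-x$ for the residual, and let

$$
\dot x(t)=e(t)\quad(\alpha=0),\qquad x(t+\alpha)=x(t)+\alpha e(t)\quad(\alpha>0).\tag{2}
$$

Time ranges over $\mathbb T=[0,\infty)$ in the first case and $\mathbb T=\{0,\alpha,2\alpha,\dots\}$ in the second. A closed convex set that $T$ maps into itself is invariant under (2).

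### C. The Random Clock

For $\alpha=0$, let $\tau$ be exponential with mean one. For $\alpha>0$, let $\mathsf P(\tau=k\alpha)=\alpha(1-\alpha)^{k-1}$ for $k\ge1$. In both cases $\tau$ is memoryless on $\mathbb T$, and

$$
\mathsf E\tau=1,\qquad \operatorname{Var}\tau=\nu:=1-\alpha,\qquad \mathsf P(\tau>u)\le\exp(1-u).
$$

Put $y(s)=Tx(s)$ for $s\ge0$ and $y(s)=x(0)$ for $s<0$. Variation of constants in (2) gives

$$
x(t)=\mathsf E\,y(t-\tau),\qquad e(t)=\mathsf E\,[\,y(t)-y(t-\tau)\,].\tag{3}
$$

Let $S_k$ be the sum of the first $k$ terms of a sequence of independent copies of $\tau$, and let $\Pi_t=\max\{k:S_k\le t\}$. This count is Poisson or binomial, with mean $t$ and variance $\nu t$. By Stirling's formula,

$$
p_t:=\max_k\mathsf P(\Pi_t=k)\sim(2\pi\nu t)^{-1/2}.\tag{4}
$$

For $t\ge1$ the maximum is attained at some $k\ge1$.

Let $Q$ be the left-continuous quantile function of $\tau$, and set

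$$
\sigma_\alpha^2=\int_0^1\bigl(Q(u)-Q(1-u)\bigr)^2du.\tag{5}
$$

By the rearrangement inequality, this is the largest value of $\mathsf E(U-V)^2$ over all couplings $(U,V)$ of two copies of $\tau$. Since $\tau$ is not symmetric about its mean, $0<\sigma_\alpha^2<4\nu$.

### D. Two Known Results

*Fact 1 (Karamata's theorem [16, Sec. XIII.5]):* Let $f\ge0$ be nonincreasing and let $A>0$. If $\int_0^\infty \exp(-\lambda t)f(t)\,dt\sim A\lambda^{-1/2}$ as $\lambda\downarrow0$, then $f(t)\sim A/\sqrt{\pi t}$ as $t\to\infty$.

*Fact 2 ([10, Thm. 2.4], in our notation):* Let $0<\alpha<1$. For $a,b\in\alpha\mathbb Z$, put $D^*(a,b)=0$ if both arguments are negative and $D^*(a,b)=1$ if exactly one is. For $a,b\ge0$, define recursively

$$
D^*(a,b)=\min\mathsf E\,D^*(a-U,b-V),
$$

with the minimum over couplings of two copies of $\tau$. Then some nonexpansive self-map of $[0,1]^{\mathbb N}\subset\ell^\infty$ has a trajectory of (2) with $\|x(a)-x(b)\|=D^*(a,b)$ for all $a,b\in\mathbb T$.

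## III. Residual of Biased Min-Consensus

### A. Formulation

We compare three worst cases at time $t$.

- $R_{\rm con}(t)$ is the supremum of $\|e(t)\|_\infty/\Delta$ over all instances of (1) with $\Delta>0$.
- $R_{\rm Bel}(t)$ is the same supremum over all Bellman operators.
- $R_{\rm ne}(t)$ is the supremum of $\|e(t)\|$ over all nonexpansive $T:C\to C$ and all $x(0)\in C$. Here $C$ is any closed convex set of diameter at most one in a Banach space.

For a Bellman operator we use the normalized state and the reduced costs

$$
z_i=\frac{x_i-x_i^*-\min_j(x_j(0)-x_j^*)}{\Delta},\qquad r_{iu}=\frac{c_{iu}+\mu_{iu}\cdot x^*-x_i^*}{\Delta}.\tag{6}
$$

Then $z$ obeys (2) with costs $r_{iu}$, and its residual is $e/\Delta$. All $r_{iu}$ are nonnegative, and each node has an action with $r_{iu}=0$. The normalized operator therefore preserves $[0,1]^n$, and $z$ stays in this cube. In particular, $R_{\rm con}\le R_{\rm Bel}\le R_{\rm ne}$.

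By (3), the residual compares the trajectory at two nearby times. We will move both times backward until they meet.

*Definition 3 (Gap process):* A *move* of length $\ell\ge1$ at a positive gap $d\in\mathbb T$ is a random pair $(U,V)$, each distributed as $S_\ell$, such that $d-U+V\ge0$. Assign a move to each gap, measurably. Let $X_0$ be a copy of $\tau$, draw $(U_k,V_k)$ from the move at $X_k$, and set

$$
X_{k+1}=X_k-U_k+V_k .
$$

Stop at $K=\inf\{k:X_k=0\}$, and put $\Theta=\sum_{k<K}U_k$.

The two times $t_k=t-\sum_{j<k}U_j$ and $t_k-X_k$ decrease by $U_k$ and $V_k$, respectively. They meet at $t-\Theta$.

The *elementary move* at gap $d$ has length one. Put $q(d)=\mathsf P(\tau>d)$, and let $\omega$ be uniform on $(0,1)$. Take

$$
(U,V)=\begin{cases}(d+\tau,\ \tau)&\text{with probability }q(d),\\ \bigl(Q((1-q(d))\omega),\ Q(1-\omega)\bigr)&\text{otherwise.}\end{cases}
$$

The first case closes the gap. In the second, $U$ has the law of $\tau$ given $\tau\le d$, so the gap stays positive. Memorylessness shows that both marginals are correct. By dominated convergence,

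$$
\mathsf E(U-V)^2\to\sigma_\alpha^2\qquad(d\to\infty).\tag{7}
$$

For $\alpha>0$ this move is the inside-out transport plan of [7], [10].

### B. Properties

The first lemma shows that, to leading order, the meeting point depends only on the variance of the moves at large gaps.

*Lemma 1:* Suppose that the moves have bounded length, and let $s>0$. Assume that for each $\eta>0$ there is a $d_0$ such that the move is elementary for $d\le d_0$ and $|\mathsf E(U-V)^2/\ell-s^2|\le\eta$ for $d>d_0$. Then $K<\infty$ almost surely, and

$$
\mathsf P(\Theta>t)\sim\sqrt{\frac{2}{\pi s^2t}}.
$$

*Proof:* Fix $\eta<s^2/2$ and a corresponding $d_0$. For fixed $c>0$ and small $\theta>0$, put

$$
\lambda=\frac{c\theta^2}{2},\qquad Z_k=\exp\Bigl(-\theta X_k-\lambda\sum_{j<k}U_j\Bigr)\in(0,1].
$$

Every move has $\mathsf E(U-V)=0$ and $\mathsf EU=\ell$, and $U+V$ has a uniformly bounded exponential moment. Hence, for $k<K$ and uniformly in the gap,

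$$
\mathsf E[Z_{k+1}\mid\text{past}]=Z_k\Bigl[1+\frac{\theta^2}{2}\bigl(\mathsf E(U-V)^2-c\ell\bigr)+O(\theta^3)\Bigr].\tag{8}
$$

On $\{K=\infty\}$ we have $\Theta=\infty$ almost surely, because

$$
\mathsf E\Bigl[\exp\Bigl(-\sum_{j<k}U_j\Bigr);K\ge k\Bigr]\le(\mathsf E\exp(-\tau))^k\to0.
$$

Thus $Z_{\min(k,K)}\to\exp(-\lambda\Theta)$ almost surely.

Take $c=s^2-2\eta$. For small $\theta$, the bracket in (8) is at least one at gaps above $d_0$. At the other gaps it is $1+O(\theta^2)$. Each visit to $(0,d_0]$ ends the process with probability at least $q(d_0)$, so the expected number of these visits is at most $1/q(d_0)$. Summing (8) and using bounded convergence gives

$$
\mathsf E\exp(-\lambda\Theta)\ge\mathsf E\exp(-\theta X_0)-O(\theta^2)=1-\theta-O(\theta^2).
$$

In the same way, $c=s^2+2\eta$ gives $\mathsf E\exp(-\lambda\Theta)\le1-\theta+O(\theta^2)$. Since $\theta=\sqrt{2\lambda/c}$ and $\eta$ is arbitrary,

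$$
\int_0^\infty \exp(-\lambda t)\,\mathsf P(\Theta>t)\,dt=\frac{1-\mathsf E\exp(-\lambda\Theta)}{\lambda}\sim\frac{\sqrt2}{s\sqrt\lambda}.
$$

Fact 1 gives the stated tail. In particular $\Theta$, and hence $K$, is almost surely finite. $\square$

A move of length one has variance at most $\sigma_\alpha^2$. We next show that Bellman operators permit longer moves with more variance per tick.

Let $\tau_1,\dots,\tau_\ell$ be independent copies of $\tau$, and let $\xi$ be independent of them. A *causal coupling* is a second sequence $\tau'_1,\dots,\tau'_\ell$ of independent copies of $\tau$ in which each $\tau'_k$ is a function of $(\xi,\tau_1,\dots,\tau_k)$. Write $S_k$ and $S'_k$ for the two partial sums.

For a normalized Bellman trajectory, define

$$
D(a,b)=\begin{cases}\max_i\,(z_i(a)-z_i(b)),&a,b\ge0,\\ 1,&\text{otherwise.}\end{cases}
$$

*Lemma 2:* The inequality $D(a,b)\le\mathsf E\,D(a-S_\ell,b-S'_\ell)$ holds for every coupling when $\ell=1$, and for every causal coupling when $\ell\ge1$.

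*Proof:* If $a<0$ or $b<0$, both sides equal one. Assume $a,b\ge0$, and let $y$ in (3) refer to $z$. A Bellman operator is monotone and commutes with adding constants. Thus, for all $a',b'$ and $i$,

$$
y_i(a')-y_i(b')\le D(a',b').\tag{9}
$$

Together with (3), this proves the first assertion.

For the second, put $a_k=a-S_k$ and $b_k=b-S'_k$. Construct a walk from any node $I_0=i$. At step $k$, select an action $u_k\in A(I_{k-1})$ as follows, breaking ties in a fixed order.

- If $b_k\ge0$, minimize $r_{I_{k-1}u}+\mu_{I_{k-1}u}\cdot z(b_k)$.
- If $b_k<0$, take an action of reduced cost zero.

Let $r_k$ be the reduced cost of this action. Draw $I_k$ from $\mu_{I_{k-1}u_k}$ with fresh randomness.

The pair $(I_k,b_k)$ depends only on $\tau'_1,\dots,\tau'_k$ and the first $k$ fresh draws, so it is independent of $\tau'_{k+1}$. By causality, $(I_k,a_k)$ is independent of $\tau_{k+1}$. Apply (3) at $(I_k,a_k)$, and bound the minimum by the action $u_{k+1}$. This gives

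$$
\begin{aligned}
\mathsf E[z_{I_k}(a_k);\,a_k\ge0]\le{}&\mathsf E[r_{k+1}+z_{I_{k+1}}(a_{k+1});\,a_{k+1}\ge0]\\
&+\mathsf E[z_{I_k}(0);\,a_{k+1}<0\le a_k].
\end{aligned}
$$

With $b$ in place of $a$ this is an equality, since the selected action attains the minimum. Summing over $k$ yields

$$
z_i(a)\le\mathsf E\Bigl[\sum_{k:\,a_k\ge0}r_k+F\Bigr],\qquad z_i(b)=\mathsf E\Bigl[\sum_{k:\,b_k\ge0}r_k+F'\Bigr].
$$

Here $F=z_{I_\ell}(a_\ell)$ if $a_\ell\ge0$, and otherwise $F$ is an initial value in $[0,1]$. The term $F'$ is defined likewise from $b$.

The first sum is at most the second, because $r_k\ge0$ always and $r_k=0$ when $b_k<0$. Also $F-F'\le D(a_\ell,b_\ell)$. Subtract and maximize over $i$. $\square$

*Lemma 3:* For every $\eta>0$ there is a causal coupling for which $S_\ell-S'_\ell$ is bounded and $\mathsf E(S_\ell-S'_\ell)^2\ge(4\nu-\eta)\ell$.

*Proof:* Take a positive $h\in\mathbb T$. Write $\tau_k=H_k+Y_k$, where $H_k$ is a multiple of $h$ and $Y_k\in(0,h]$. By memorylessness, $H_k$ and $Y_k$ are independent, and $\nu_h:=\operatorname{Var}Y_k\to\nu$ as $h\to\infty$.

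Let $\ell=Jm$, and divide the $Y_k$ into $J$ consecutive blocks of length $m$. Denote the block sums by $B_1,\dots,B_J$, and their quantile function by $Q_m$.

Two copies of a block can be coupled so that their sums are $Q_m(\omega)$ and $Q_m(1-\omega)$. To do so, draw the sums first, and then draw each block conditionally on its sum. Let $\rho_m$ be the correlation of these sums. By the central limit theorem, the standardized $Q_m$ converge pointwise to the standard normal quantile function. All these functions have $L^2$ norm one, so the convergence also holds in $L^2$. Hence $\rho_m\to-1$ for fixed $h$.

For each $j\ge1$, generate a partner of block $j$ with this joint law, using only that block and independent auxiliary randomness. Let partner $0$ be an independent block. Write $\tilde B_j$ for the sum of partner $j$.

Now use partner $j-1$ as the $j$th block of a sequence $Y'$, and put $\tau'_k=H_k+Y'_k$. The $Y'_k$ are independent copies of $Y_1$ and are independent of the sequence $H$. The $\tau'_k$ are therefore independent copies of $\tau$. The delay of one block makes the coupling causal.

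Finally,

$$
S_\ell-S'_\ell=B_J-\tilde B_0+\sum_{j=1}^{J-1}(B_j-\tilde B_j).
$$

This has mean zero and absolute value at most $\ell h$. Its terms are independent, so

$$
\frac{\mathsf E(S_\ell-S'_\ell)^2}{\ell}=\nu_h\,\frac{2+2(J-1)(1-\rho_m)}{J}.
$$

Choose $h$, then $m$ and $J$, sufficiently large. $\square$

The last lemma limits what can be achieved one tick at a time. Put $G(s,x)=\operatorname{erf}(x/\sqrt{2s})$.

*Lemma 4:* Let $X_0,\dots,X_n$ be a martingale with $X_0=h\ge0$. Suppose that its increments have conditional variance at most $\sigma^2\le4$ and conditional third absolute moment at most $40$. There is an absolute constant $C_0$ such that, for $s\ge1$,

$$
\mathsf E|G(s,X_n)|\ge G(s+n\sigma^2,h)-C_0ns^{-3/2}.
$$

*Proof:* The function $G$ is odd in $x$, concave for $x\ge0$, and satisfies $G_s=G_{xx}/2$. Scaling gives $|G_{xxx}|=O(s^{-3/2})$ and $|G_{ss}|=O(s^{-2})$, uniformly in $x$.

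Put $s_k=s+(n-k)\sigma^2$. Condition on the past, and suppose that $X_k=x\ge0$. Taylor expansion, first in $x$ and then in $s$, gives

$$
\begin{aligned}
\mathsf E\,G(s_{k+1},X_{k+1})&\ge G(s_{k+1},x)+\tfrac{\sigma^2}{2}G_{xx}(s_{k+1},x)-O(s^{-3/2})\\
&\ge G(s_k,x)-O(s^{-3/2}).
\end{aligned}
$$

For $x<0$, apply this to $-X$. Thus $\mathsf E|G(s_k,X_k)|$ decreases by at most $C_0s^{-3/2}$ per step. $\square$

### C. Sharp Rates

*Theorem 1:* For each fixed $\alpha\in[0,1)$, as $t\to\infty$,

$$
R_{\rm con}(t)\sim R_{\rm Bel}(t)\sim\frac{1}{\sqrt{2\pi(1-\alpha)t}}.
$$

*Proof:* Fix $\eta\in(0,4\nu)$. Take the coupling of Lemma 3, and let $d_0>0$ bound $|S_\ell-S'_\ell|$. Use the elementary move at gaps up to $d_0$, and use $(U,V)=(S_\ell,S'_\ell)$ at larger gaps. Lemma 1 applies with $s^2\ge4\nu-\eta$.

By Lemma 2, $D(t_k,t_k-X_k)$ is a bounded submartingale up to step $K$. Its value at that step is the indicator of $\{\Theta>t\}$. Equations (3) and (9) and optional stopping give

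$$
e_i(t)/\Delta\le\mathsf E\,D(t,t-X_0)\le\mathsf P(\Theta>t).
$$

To bound $-e_i(t)/\Delta$, use $(U,V)=(S'_\ell,S_\ell)$ at large gaps and the submartingale $D(t_k-X_k,t_k)$. Neither gap process depends on the operator. Therefore

$$
\limsup_{t\to\infty}\sqrt t\,R_{\rm Bel}(t)\le\sqrt{\frac{2}{\pi(4\nu-\eta)}}.
$$

Letting $\eta\to0$ proves the upper bound.

For the lower bound, take a path $0,1,\dots,N$ with destination $0$ and all weights equal to some $W>1$. Start each follower at $x_k^*-1$. Then $\Delta=1$, $z_0=1$, and $z_k(0)=0$ for $k\ge1$. An edge leading away from the destination has reduced cost $2W>1$, so it never attains the minimum. Induction in (3) gives

$$
z_k(t)=\mathsf P(S_k\le t),\qquad e_{k+1}(t)=\mathsf P(\Pi_t=k).\tag{10}
$$

Taking $N$ large shows that $R_{\rm con}(t)\ge p_t$, and (4) applies. $\square$

*Theorem 2:* For each fixed $\alpha\in[0,1)$, as $t\to\infty$,

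$$
R_{\rm ne}(t)\sim\sqrt{\frac{2}{\pi\sigma_\alpha^2\,t}}.
$$

In continuous time, $R_{\rm ne}(t)\sim\sqrt{6/(\pi^3t)}$.

*Proof: Upper bound.* Redefine $D(a,b)$ as $\|x(a)-x(b)\|$ for $a,b\ge0$, and as $1$ otherwise. Then $\|y(a)-y(b)\|\le D(a,b)$. By (3), $D(a,b)\le\mathsf E\,D(a-U,b-V)$ for every move of length one. Use the elementary move at all gaps. Optional stopping gives $\|e(t)\|\le\mathsf P(\Theta>t)$, and by (7), Lemma 1 applies with $s=\sigma_\alpha$.

*Lower bound for $\alpha>0$.* Take the trajectory of Fact 2. Its residual norm is nonincreasing, since

$$
e(t+\alpha)=(1-\alpha)e(t)+Tx(t+\alpha)-Tx(t).
$$

Hence, for $h\in\mathbb T$,

$$
D^*(t+h,t)\le h\,R_{\rm ne}(t).\tag{11}
$$

Fix $\delta\in(0,1)$. Let $n=\lceil(1+\delta)t\rceil$, and let $h$ be the least element of $\mathbb T$ that is at least $\delta\sqrt t$. Start from $(a_0,b_0)=(t+h,t)$. Decrease the two times by the minimizing couplings of Fact 2, up to the first step $J$ at which one of them is negative. After that, decrease both by the same copy of $\tau$.

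Up to step $J$, $D^*(a_k,b_k)$ is a martingale. Consequently,

$$
D^*(t+h,t)\ge\mathsf P(J\le n,\text{ and exactly one of }a_J,b_J\text{ is negative}).
$$

Chebyshev's inequality gives $\mathsf P(J>n)\le\mathsf P(S_n\le t)\le n/(\delta t)^2$. The probability that a decrement in the first $n$ steps exceeds $t^{1/4}$ is at most $2n\exp(1-t^{1/4})$.

Put $X_k=a_k-b_k$. Outside these two events, $X_n=X_J$ and $a_J,b_J\ge-t^{1/4}$. If in addition $|X_n|>t^{1/4}$, then exactly one of $a_J,b_J$ is negative. Since $|G(s,x)|\le\min\{1,|x|/\sqrt s\}$, we obtain

$$
D^*(t+h,t)\ge\mathsf P(|X_n|>t^{1/4})-o(1)\ge\mathsf E|G(\delta t,X_n)|-o(1).
$$

The process $X$ is a martingale. Its increments have conditional variance at most $\sigma_\alpha^2$, and conditional third absolute moment at most $2\mathsf E\tau^3<40$. Lemma 4 with $s=\delta t$ and (11) yield

$$
\sqrt t\,R_{\rm ne}(t)\ge\delta^{-1}G\bigl(\delta+(1+\delta)\sigma_\alpha^2,\ \delta\bigr)-o(1).\tag{12}
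$$

For fixed $\delta$, all the error terms above are uniform in $\alpha\in(0,1)$. As $\delta\to0$, the main term tends to $\sqrt{2/(\pi\sigma_\alpha^2)}$.

*Lower bound for $\alpha=0$.* Fix $t$ and take step sizes $\alpha=t/N$ with $N\to\infty$. The field $T-I$ is 2-Lipschitz and has norm at most one on $C$. By the usual error bound for Euler's method, the sampled and continuous residuals at time $t$ differ by at most $\alpha\exp(2t)$, whatever the map.

Also $\sigma_\alpha\to\sigma_0$ by dominated convergence, since $Q(u)=\alpha\lceil\ln(1-u)/\ln(1-\alpha)\rceil$ for $\alpha>0$. The uniformity in (12) therefore extends it to $\alpha=0$. Finally,

$$
\sigma_0^2=\int_0^1\ln^2\frac{u}{1-u}\,du=\frac{\pi^2}{3}.\qquad\square
$$

*Remark 1:* Since $\sigma_\alpha^2<4\nu$, the constant in Theorem 1 is strictly smaller than that in Theorem 2 for every $\alpha\in[0,1)$. In continuous time they are about $0.3989$ and $0.4399$, against the earlier bound $0.5642$. The earlier bound holds at every time, whereas ours are asymptotic.

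## IV. Consequences for Shortest Path Planning

We now ask how good the routes are when they are read before convergence. Consider all instances of (1) with weights at least $w$ and spread at most $\Delta$, and put $\gamma=\Delta/w$. Let $\Lambda(t,\gamma)$ be the supremum of the waste of a route at time $t$. Let $t_{\rm loop}(\gamma)$ be the supremum of the times at which a loop can exist.

*Theorem 3:* Fix $\alpha\in[0,1)$. For all $\gamma>0$ and all $t\ge1$ in $\mathbb T$,

$$
\min\{1,\gamma p_t\}\le\Lambda(t,\gamma)\le\min\{1,\ \gamma R_{\rm con}(t)+\gamma/t\}.\tag{13}
$$

Consequently, as $t\to\infty$ and uniformly in $\gamma$,

$$
\Lambda(t,\gamma)\sim\min\Bigl\{1,\frac{\gamma}{\sqrt{2\pi(1-\alpha)t}}\Bigr\}.
$$

Moreover, as $\gamma\to\infty$,

$$
t_{\rm loop}(\gamma)\sim\frac{\gamma^2}{2\pi(1-\alpha)}.
$$

The lower bounds hold already for planar networks that are at equilibrium until one weight increases by $\Delta$ at time zero.

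*Proof: Upper bounds.* We use the usual telescoping argument. If $j$ is a parent of $i$, then

$$
w_{ij}=e_i+x_i-x_j.\tag{14}
$$

Summing around a loop shows that some $e_i$ is at least $w$. A loop at time $t$ thus requires $\rho:=\gamma R_{\rm con}(t)\ge1$. Theorem 1 now gives the upper bound on $t_{\rm loop}$.

Suppose that $\rho<1$, since otherwise the upper bound in (13) is trivial. Every route then reaches a destination. Summing (14) along a route of length $L$ from $i$ gives $(1-\rho)L\le x_i(t)$.

Let a shortest path from $i$ have $k$ edges. The destinations have error zero, so all initial errors are at most $\Delta$. Induction along this path in (3), followed by Markov's inequality, gives

$$
x_i(t)-x_i^*\le\Delta\,\mathsf P(S_k>t)\le\Delta k/t\le\gamma x_i^*/t.
$$

Since $x_i^*\le L$, the waste is at most $\rho+\gamma/t$.

*The trunk.* Scale so that $\Delta=1$ and $w=1/\gamma$. Take the path from the proof of Theorem 1 with $W=w+1$, and call it the trunk. We will join further nodes to trunk nodes $k\ge1$ by *spokes*. Each spoke will have weight at least $W$ and will lie on a shortest path from its outer end.

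Start from the equilibrium for which the edge $(0,1)$ has weight $w$, and raise that weight to $W$. Every follower then starts at $x_i^*-1$.

Seen from the trunk, a spoke has reduced cost at least $2W$. The trunk therefore still obeys (10). If $v$ has a spoke to $k$, then (3) gives $z_v(t)\le\mathsf P(S_{k+1}\le t)$. Hence

$$
z_k(t)-z_v(t)\ge\mathsf P(\Pi_t=k).\tag{15}
$$

*Detours.* Choose $k\ge1$ with $\mathsf P(\Pi_t=k)=p_t$, and take $0<r<\min\{w,p_t\}$. Add a path $v_0,\dots,v_M$ with edges of weight $w$. Join $v_j$ to $k$ by a spoke of weight $W+j(w-r)$. Consecutive spokes differ by less than $w$, so each lies on a shortest path. The move from $v_j$ to $v_{j-1}$ has reduced cost $r$.

By (15), $z_{v_{j-1}}(t)+r<z_k(t)$. Thus $k$ is not a parent of any $v_j$ with $j\ge1$. A route from $v_M$ is either infinite or traverses all $M$ edges of the added path. Its waste is at least

$$
1-\frac{x_k^*+W+M(w-r)}{Mw},
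$$

which tends to $r/w$ as $M\to\infty$. Letting $r\uparrow\min\{w,p_t\}$ proves the lower bound in (13). The asymptotic formula for $\Lambda$ follows from (4) and Theorem 1.

*Loops.* Instead, attach two nodes to each trunk node $k\ge1$ by spokes of weight $W$, and join the two by an edge of weight $w$. This edge has reduced cost $w$ in both directions. By (15), each of the two is the other's only parent whenever $\mathsf P(\Pi_t=k)>w$.

If the trunk is long enough, this single network has a loop at every time $t\ge1$ with $\gamma p_t>1$. Equation (4) gives the lower bound on $t_{\rm loop}$. $\square$

*Remark 2:* The loop construction also works for $\alpha=1$, which is synchronous Bellman–Ford. There $\tau=1$ and $p_t=1$. As soon as $\Delta>w$, loops can last arbitrarily long on large networks. The graph-independent guarantee is thus due to the damping in the consensus protocol.

The examples above use heavy edges. The next theorem shows that a quadratic loop time needs only two distinct weights, and cannot occur with one.

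*Theorem 4:* Let $\alpha=0$, and consider nonnegative initial states.

(a) If all weights equal $w$, there is no loop after time $\Delta/w$.

(b) Fix $W>w$, and let $\Delta=mW$ for a sufficiently large integer $m$. Some instance with spread $\Delta$ and weights in $\{w,W\}$ has a loop at a time of at least $(1-w/W)\Delta^2/(11W^2)$.

*Proof:* (a) The states remain nonnegative. Every edge satisfies $e_i+e_j\le2w$. For two followers this follows from (1). If $j$ is a destination, it follows from $e_j=0$ and $e_i\le w$.

At almost every time, a follower $i$ satisfies $\dot e_i=e_j-e_i$ for some parent $j$. Hence $\dot e_i\le2(w-e_i)$.

Let $\mathcal C$ be a loop at time $t$ without repeated nodes, and put $\psi(s)=\sum_{i\in\mathcal C}(e_i(s)-w)$. The edge inequalities give $\psi\le0$, and (14) gives $\psi(t)=0$. The differential inequality shows that $\exp(2s)\psi(s)$ is nonincreasing. Therefore $\psi=0$ on $[0,t]$.

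The average state on $\mathcal C$ has thus risen by $wt$. Each state stays in an interval of length $\Delta$, so $wt\le\Delta$.

(b) Put $N=\lfloor(1-w/W)m^2/5\rfloor$. Take a path $0,\dots,N$ with destination $0$, and join two more nodes $v,v'$ to $N$. Give all these edges weight $W$, and join $v$ to $v'$ by an edge of weight $w$. Start from $x_i(0)=\max\{x_i^*-\Delta,0\}$. For $0\le k\le N+1$, define

$$
\zeta_k(t)=W\,\mathsf E\min\{m,\max\{0,m-k+\Pi_t\}\}.
$$

Then $\dot\zeta_k=\zeta_{k-1}-\zeta_k$ for $k\ge1$, and

$$
\zeta_k-\zeta_{k+1}=W\,\mathsf P(k-m<\Pi_t\le k)\le W.
$$

Put $x_k=kW-\Delta+\zeta_k$, and give both $v$ and $v'$ the value $x_{N+1}$. These values match the initial state and are nondecreasing in $k$. They therefore solve (1) until $\phi=\zeta_N-\zeta_{N+1}$ first reaches $w$. At that moment $v$ and $v'$ are parents of each other.

For $t\le N/2$ and large $m$, we have $\phi(t)\le W\,\mathsf P(\Pi_{N/2}>N-m)<w$. Chebyshev's inequality gives $\phi(N-m/2)\ge W(1-4N/m^2)>w$. A loop thus occurs after time $N/2$, which exceeds the stated bound for large $m$. $\square$

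## V. Examples and Applications

### A. A Numerical Illustration

Take $\alpha=0$ and $\Delta=100w$. The function $p_t$ is nonincreasing, because $\Pi_t$ has independent increments, and Stirling's bounds give $p_{1591}>0.01$. The loop network of Theorem 3 therefore has a loop at every time in $[1,1591]$. The bound $\Delta/\sqrt{\pi t}$ excludes loops only after a time of about $3183$. With equal weights and nonnegative initial states, no loop survives beyond time $100$.

### B. Application to Unequal Gains

Speeding up some nodes by a factor $g$ can make loops last $g$ times longer.

*Corollary 1:* Fix $g\ge1$. In continuous time, allow each node its own time constant $\varepsilon_i\in[\varepsilon/g,\varepsilon]$. As $\gamma\to\infty$, the last possible loop time is asymptotic to $g\varepsilon\gamma^2/(2\pi)$.

*Proof:* Measure time in units of $\varepsilon/g$, so that $\dot x_i=e_i/g_i$ with $g_i\in[1,g]$. The map with coordinates $(1-1/g_i)x_i+(Tx)_i/g_i$ is a Bellman operator with fixed point $x^*$. Hence $|e_i(t)|\le g\Delta R_{\rm Bel}(t)$. By (14) and Theorem 1, a loop requires $t\le(1+o(1))g^2\gamma^2/(2\pi)$.

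Conversely, take the loop network of Theorem 3, with $g_i=1$ on the trunk and $g_i=g$ elsewhere. Let $k=\lfloor t\rfloor$, and let $f_k$ be the density of $S_k$. Inequality (15) becomes

$$
z_k(t)-z_v(t)\ge\int_0^t f_k(t-u)\exp(-u/g)\,du.
$$

Stirling's formula gives $\sqrt{2\pi t}\,f_k(t-u)\to1$ for each fixed $u$. By Fatou's lemma, the integral is at least $(g-o(1))/\sqrt{2\pi t}$. Loops therefore occur at times $(1-o(1))g^2\gamma^2/(2\pi)$. Multiplying by $\varepsilon/g$ restores the original unit. $\square$

### C. Application to Fixed Point Iterations

For $\alpha>0$, system (2) is the Krasnosel'skiĭ–Mann iteration. Bravo and Cominetti [10, Sec. 5] asked whether

$$
\kappa_n(\alpha)=\sqrt{n\alpha(1-\alpha)}\;R_{\rm ne}(n\alpha)
$$

has a limit as $n\to\infty$.

*Corollary 2:* The limit exists for every $\alpha\in(0,1)$ and equals $\sqrt{2(1-\alpha)/(\pi\sigma_\alpha^2)}$. For $\alpha\ge1/2$ it is $1/\sqrt{\pi(2-\alpha)}$.

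*Proof:* The first assertion is Theorem 2. For $\alpha\ge1/2$, at least one of $Q(u)$ and $Q(1-u)$ equals $\alpha$. Thus $\sigma_\alpha^2=2\,\mathsf E(\tau-\alpha)^2=2(1-\alpha)(2-\alpha)$. $\square$

At $\alpha=1/2$ this proves the value $\sqrt{2/(3\pi)}$ found numerically in [10]. For Bellman operators with a fixed point, Theorem 1 gives the corresponding limit $1/\sqrt{2\pi}$ for every $\alpha\in(0,1)$. That constant was obtained in [7] for affine maps with $\alpha=1/2$.

## VI. Conclusions

We have determined, to leading order, the graph-independent worst cases of biased min-consensus for the residual, the waste of routes and the last time of a loop. A single weight change in a planar network suffices for the lower bounds, so a better guarantee must restrict the instances or alter the protocol. The sharp constant depends on the Bellman structure and is false for general nonexpansive maps. The exact finite-time worst case, and the sharp constants when the ratio of the weights is bounded, are not determined here.

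## References

[1] Y. Zhang and S. Li, "From simplicity to complexity based on consensus: A case study," arXiv:1610.09482, 2016.

[2] Y. Mo, S. Dasgupta, and J. Beal, "Robustness of the adaptive Bellman–Ford algorithm: Global stability and ultimate bounds," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[3] Y. Mo and L. Yu, "A Lyapunov analysis of the continuous-time adaptive Bellman–Ford algorithm," *Syst. Control Lett.*, vol. 157, 2021.

[4] Y. Mo and H. Wang, "The distributed biased min-consensus protocol revisited: Pre-specified finite time control strategies and small-gain based analysis," arXiv:2405.08599, 2024.

[5] Y. Mo, J. Qin, and S. Dasgupta, "Fully distributed singularity-free prescribed-time stabilization of the continuous-time generalized adaptive Bellman–Ford algorithm," arXiv:2607.26424, 2026.

[6] Z. Huang, W. Zhou, and Y. Mo, "An early termination strategy for the distributed biased min-consensus protocol under disturbances," arXiv:2509.19832, 2025.

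[7] J.-B. Baillon and R. E. Bruck, "Optimal rates of asymptotic regularity for averaged nonexpansive mappings," in *Fixed Point Theory and Applications*, World Scientific, 1992.

[8] J.-B. Baillon and R. E. Bruck, "The rate of asymptotic regularity is $O(1/\sqrt n)$," *Lecture Notes Pure Appl. Math.*, vol. 178, 1996.

[9] R. Cominetti, J. A. Soto, and J. Vaisman, "On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis," *Israel J. Math.*, vol. 199, 2014.

[10] M. Bravo and R. Cominetti, "Sharp convergence rates for averaged nonexpansive maps," *Israel J. Math.*, vol. 227, 2018. Numbering follows arXiv:1606.05300.

[11] M. Bravo, R. Cominetti, and M. Pavez-Signé, "Rates of convergence for inexact Krasnosel'skii–Mann iterations in Banach spaces," *Math. Program.*, vol. 175, 2019.

[12] J. Lee and E. K. Ryu, "Optimal non-asymptotic rates of value iteration for average-reward Markov decision processes," in *Proc. ICLR*, 2025.

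[13] M. Zurek and Y. Chen, "Optimal model-free learning in average-reward MDPs via Bellman sharpness," arXiv:2612.02786, 2026.

[14] T. Lindvall and L. C. G. Rogers, "Coupling of multidimensional diffusions by reflection," *Ann. Probab.*, vol. 14, 1986.

[15] B. Acciaio, J. Backhoff-Veraguas, and A. Zalashko, "Causal optimal transport and its links to enlargement of filtrations and continuous-time stochastic optimization," *Stochastic Process. Appl.*, vol. 130, 2020.

[16] W. Feller, *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. Wiley, 1971.
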